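# THE POLYNOMIAL HIRSCH CONJECTURE FOR POLYHEDRA WITH TWO VARIABLES PER INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pointed polyhedron defined by $n$ linear inequalities in $d$ variables, with at most two variables in each inequality, is shown to have diameter $O(n^2d^{C})$, where $C$ is an absolute constant. The coefficients may be real numbers of any size and sign, and the polyhedron may be unbounded or degenerate. The polynomial Hirsch Conjecture therefore holds for the dual of every linear program having at most two nonzeros per column, including every generalized transhipment problem. The paths constructed are not claimed to be monotonic for an objective function.

**Key words.** linear programming, generalized network flows, two variables per inequality, Hirsch conjecture

**AMS subject classifications.** 90C05, 90C35, 52B05

## 1. Introduction

Let $G$ be a directed graph with node set $V=\{1,\dots,d\}$ and $n$ edges. Node $j$ has a demand $b_j$. Edge $e=(i,j)$ has a cost $c_e$ and a gain $\gamma_e>0$, so that one unit of flow leaving $i$ along $e$ arrives at $j$ as $\gamma_e$ units. The generalized transhipment problem and its dual are

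$$\text{GTP: Min}\sum_e c_ex_e\quad\text{subject to}\quad \sum_{e\text{ into }j}\gamma_ex_e-\sum_{e\text{ out of }j}x_e=b_j\ \ (j\in V),\quad x\ge0,$$

$$\text{DGTP: Max}\sum_j b_jy_j\quad\text{subject to}\quad \gamma_ey_j-y_i\le c_e\ \ (e=(i,j)).$$

The feasible region of DGTP is an example of a *TVPI polyhedron*, that is, a set

$$P=\{y\in\mathbb R^d\mid a_e^Ty\le c_e,\ e=1,\dots,n\}$$

in which each $a_e$ has at most two nonzero entries. In DGTP the two entries have opposite signs. In a general TVPI polyhedron they need not.

The *distance* between two vertices of a polyhedron is the least number of edges in a path joining them, and the *diameter* is the largest such distance. The Hirsch bound of $n-d$ on the diameter is false in general ([KlWa67], [San12]). The polynomial Hirsch Conjecture asks for a bound that is polynomial in $n$ and $d$. The general bounds available are quasi-polynomial, such as $(n-d)^{\log_2d}$ and its refinements ([KaKl92], [Todd14], [LGY26]), or exponential in $d$ ([Lar70]).

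Much more is known when all gains equal 1. Balinski [Bal84] proved the Hirsch bound for dual transportation polyhedra over complete bipartite graphs. Adler and Cosares [AdCo90] proved it for dual transhipment polyhedra over complete directed graphs, and predicted that favorable results would also hold in the presence of gains. For arbitrary networks without gains, the diameter of the dual polyhedron is $O(dn)$ ([BFH16]). There are also bounds that are polynomial in $d$, $n$ and the largest subdeterminant of an integral constraint matrix ([DyFr94], [BDEHN14]), but gains can make the subdeterminants arbitrarily large.

With arbitrary gains, Kalai [Kal92] obtained a polynomial bound for the *primal* flow polyhedra. Linear programs over TVPI polyhedra can be solved in strongly polynomial time by an interior point method ([DKNOV24]). Polynomial bounds on the *circuit* diameter were recently proved for TVPI polyhedra ([DKK26]) and for all polyhedra ([Nat26]). Circuit walks may cross the interior, however, so these results do not bound the distance along edges. To our knowledge, no polynomial bound on that distance has been published for TVPI polyhedra.

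We prove that every TVPI polyhedron having a vertex satisfies

$$\operatorname{diam}P=O(n^2d^{C}).$$

In § 2 we collect some facts about TVPI polyhedra and about the *monotone* ones, which have the sign pattern of DGTP. In § 3 we show that comparable points of a monotone polyhedron are joined by polynomially many moves, each of which displaces a single tree of binding constraints. In § 4 we simulate these moves within faces of dimension $O(d^{2/3})$. Recursion then gives a short path to the maximal solution of a monotone polyhedron that is bounded above. In § 5 we remove both the sign restriction and the boundedness assumption.

## 2. Preliminaries

We refer to the inequalities as *rows*, and discard rows whose coefficients are all zero. A row is *tight* at a point if it holds there with equality. For $U\subseteq V$, the restriction of $y$ to $U$ is written $y_U$. Vectors are compared coordinatewise, and $y\wedge y'$ and $y\vee y'$ are the coordinatewise minimum and maximum. All constants implied by the $O$ notation are absolute.

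A TVPI polyhedron is *monotone* if every row with two variables has one positive and one negative coefficient. Such a row can be written $y_j\le f(y_i)$ with $f$ affine and strictly increasing.

Let $H$ be a set of rows involving only variables in $U$. Join two variables of $U$ if they occur together in a row of $H$. On a connected component $K$ of this graph, the equations $a_e^Tg=0$, $e\in H$, determine all coordinates of $g$ from any one of them. So there are two possibilities. Either the only solution on $K$ is zero, and we call $K$ *rigid*, or the solutions are the multiples of a vector $g_K$ with no zero entry, and we call $K$ *free*. If the rows are monotone, we may take $g_K>0$. Retaining one variable from each free component gives the following.

**PROPOSITION 1.** *The smallest face of a TVPI polyhedron containing two given points has dimension equal to the number of free components of the rows tight at both. A face of dimension $r$ is affinely isomorphic to a TVPI polyhedron with $r$ variables and at most $n$ rows. If the original polyhedron is monotone, then so is the new one, and the isomorphism preserves the order.*

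In particular, the two ends of an edge of a monotone polyhedron are comparable.

**PROPOSITION 2** (see [CoVe72]). *A monotone polyhedron is closed under $\wedge$ and $\vee$. If it is nonempty and every coordinate is bounded above on it, then it has a maximal solution, that is, a point dominating all its other points. This point is a vertex. The symmetric statement holds for minimal solutions.*

Indeed, each row $y_j\le f(y_i)$ is preserved by $\wedge$ and $\vee$, so a point maximizing $\sum_jy_j$ dominates every other point.

An *$r$-chain* of length $N$ is a sequence of points $y^0,\dots,y^N$ of the polyhedron in which every two consecutive points lie in a common face of dimension at most $r$. A pointed polyhedron of dimension at most 3 with $n\ge1$ rows has at most $2n$ vertices. Choosing a vertex in the smallest face containing each $y^i$, we obtain:

**PROPOSITION 3.** *If two vertices are joined by a 3-chain of length $N$, then their distance is at most $2nN$.*

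## 3. Moving one tree at a time

In this section $Q$ is a monotone polyhedron. A segment $[x,x']\subseteq Q$ is a *tree move* if the set $M$ of coordinates that change along it is connected by rows that involve only variables of $M$ and are tight at both ends. The ends of a tree move are comparable. No condition is placed on the other coordinates, so a tree move may lie in a face of large dimension.

We will join two points $p\le q$ by polynomially many tree moves. We start with the straight segment, cut it into pieces, and on each piece bind many variables to their neighbors. The binding uses the random mating device of [MiRe85]. The number of pieces is controlled by a count of low levels in arrangements of lines, in the spirit of [ClSh89].

A *stage* consists of:

- an interval $I=[t_0,t_1]$ with $t_0<t_1$, and an affine nondecreasing map $y:I\to Q$;
- a partition of the nonconstant coordinates of $y$ into *clusters*, each connected by rows that involve only its own variables and are tight throughout $I$;
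- a *list* $E$ of rows, described below.

The number $\delta$ of clusters is the *size* of the stage.

Give each cluster $K$ its own clock $\tau_K\in I$ and place its variables at $y_K(\tau_K)$, leaving the constant coordinates alone. A row meeting at most one cluster holds for all settings of the clocks, because it holds at every $y(t)$. Any other row $e$ takes the form

$$\tau_J\le f_e(\tau_K),$$

where $f_e$ is affine and strictly increasing, and $f_e(t)\ge t$ on $I$. We call it an *arc* with tail $K$ and head $J$. Arcs with the same tail and head are *parallel*.

For two arcs with the same head, $e'$ *precedes* $e$ at time $t$ if $f_{e'}(t)<f_e(t)$, or if these values are equal and $e'$ has the smaller row index. The times at which this happens form an initial or a final segment of $I$, possibly empty. An arc of $E$ *leads* at time $t$ if it precedes all other arcs of $E$ parallel to it. The list is required to satisfy two conditions.

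(a) For each tail and head, the lower envelope on $I$ of the functions $f_e$ is the same for the arcs of $E$ as for all arcs.

(b) Each arc of $E$ leads at some time in $I$.

A set satisfying (a) can be *pruned* to a list by deleting the arcs that never lead.

The *rank* of $e\in E$ at time $t$ is one plus the number of clusters, other than the tail of $e$, that are tails of arcs of $E$ preceding $e$ at $t$. Pruning does not change the ranks of the remaining arcs. Let $\rho(e)$ be the least rank of $e$ over $I$. The *weight* of the stage is

$$w=\delta+\sum_{e\in E}\rho(e)^{-2}.$$

Finally, let $\phi_J(t)$ be the minimum of $f_e(t)$ over the arcs with head $J$, or $+\infty$ if there are none. The cluster $J$ is *steady* if $\phi_J$ is affine or infinite on $I$.

**LEMMA 1.** *The interval of a stage of size $\delta\ge1$ and weight $w$ can be cut into pieces so that the restricted stages, with pruned lists, have total weight at most $10w$ and each have at least $\delta/2$ steady clusters.*

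*Proof.* Let $N_r$ be the number of arcs of $E$ with $\rho(e)\le r$. Each linear piece of $\phi_J$ is given by an arc of rank 1, so the functions $\phi_J$ have at most $N_1$ breakpoints in all. Sort these, with multiplicity, and cut at every $(\lfloor\delta/2\rfloor+1)$th one. Each resulting piece has at least $\delta/2$ steady clusters. The number $L$ of pieces satisfies $\delta L\le\delta+2N_1\le2w$.

Fix $r$. For an arc $e$, consider the pieces in which $e$ survives the pruning and has least rank at most $r$. At most $N_r$ arcs have any such piece. Call $e$ *interior* in each of these pieces except the first and the last.

Suppose that $e$ is interior in a piece with left end $t$. Then $e$ leads at a time no later than $t$ and at a time no earlier than $t$, so it leads at $t$. Also, $e$ has rank at most $r$ at two times $t'\le t\le t''$. An arc preceding $e$ at $t$ precedes it at $t'$ or at $t''$, so the rank of $e$ at $t$ is at most $2r-1$.

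The arcs with a given head that are interior in this piece thus have distinct tails. The last of them at time $t$ is preceded by all the others, so there are at most $2r-1$ of them. Consequently, the number of arcs of least rank at most $r$, summed over the pieces, is at most

$$2N_r+(2r-1)\delta L.$$

Multiply by $r^{-2}-(r+1)^{-2}$ and sum over $r$. Since

$$\sum_{r\ge1}(2r-1)\big(r^{-2}-(r+1)^{-2}\big)=\frac{\pi^2}3-1<3,$$

the total weight is at most $\delta L+2w+3\delta L\le10w$. □

**LEMMA 2.** *Suppose that a stage of size $\delta\ge1$ and weight $w$ has at least $\delta/2$ steady clusters. Then $I$ can be cut into at most two intervals $I'$, each carrying a stage of size at most $31\delta/32$ and weight at most $12288w$. Its map $y'$ is such that, for each $t\in I'$, the point $y'(t)$ is reached from $y(t)$ by at most $\delta$ upward tree moves.*

*Proof.* For a steady cluster $J$, let $\theta_J$ be the first time in $I$ at which $\phi_J\ge t_1$. It exists because $\phi_J(t_1)\ge t_1$. Cut $I$ at a median of the $\theta_J$, discarding an interval of length zero if one arises. On each remaining interval $I'$ there are at least $\delta/4$ *eligible* clusters, defined as follows.

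*Case 1.* On the earlier interval, the steady clusters with $\phi_J\le t_1$ throughout $I'$ are eligible. For each, choose an arc $e_J$ with $f_{e_J}=\phi_J$.

*Case 2.* On the later interval, the steady clusters with $\phi_J\ge t_1$ throughout $I'$ are eligible.

Mark every cluster independently with probability $1/2$. *Push* an eligible cluster $J$ if it is marked and, in Case 1, the tail of $e_J$ is unmarked. Define $y'(t)$ by setting the clocks to

$$\tau_J(t)=\begin{cases}\min(\phi_J(t),t_1)&\text{if }J\text{ is pushed,}\\ t&\text{otherwise.}\end{cases}$$

Every setting of the clocks with $t\le\tau_J\le\min(\phi_J(t),t_1)$ for all $J$ is feasible, since each arc then satisfies $\tau_J\le f_e(t)\le f_e(\tau_K)$. Hence $y'(t)\in Q$, and it is reached from $y(t)$ by raising the pushed clusters one at a time. These are tree moves.

The map $y'$ is affine and nondecreasing on $I'$. In Case 1, merge each pushed cluster $J$ with the tail of $e_J$; that arc is now tight throughout $I'$. In Case 2, the pushed clusters become constant. Either way, the size falls by the number of pushed clusters. This number is at most $\delta$ and has expectation at least $\delta/16$. It is therefore at least $\delta/32$ with probability at least $1/31$.

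Every arc of the new stage is an old arc $e$, say from $K$ to $J$. Its new function is

$$f'_e=\tau_J^{-1}\circ f_e\circ\tau_K,$$

where $\tau_J$ is extended affinely from $I'$. Since $\tau_K(I')\subseteq I$, the members of $E$ that are still arcs satisfy (a). Prune them to obtain the new list.

It remains to estimate the new least rank $\rho'$ of an arc $e$ with old least rank $\rho$. Put $\rho'=\infty$ if $e$ is not on the new list. Among the clusters other than $K$, let $A(t)$ consist of the tails of arcs of $E$ that precede $e$ throughout $[t_0,t]$. Define $B(t)$ likewise for $[t,t_1]$. Then $|A(t)|+|B(t)|\ge\rho-1$, so one of these sets has at least $a=\lfloor\rho/2\rfloor$ members. The sets $A(t)$ are nested, and so are the sets $B(t)$. It follows that there are at most two fixed sets of $a$ clusters such that, at each time, one of them consists entirely of tails of arcs preceding $e$.

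Suppose that an arc $\hat e$ with an unmarked tail precedes $e$ at $t\in I'$. If both are still arcs, then $\hat e$ still precedes $e$ at $t$, because

$$f'_{\hat e}(t)=\tau_J^{-1}(f_{\hat e}(t))\qquad\text{and}\qquad f'_e(t)\ge\tau_J^{-1}(f_e(t)).$$

Distinct unmarked clusters lie in distinct new clusters, and at most two of them lie in the new head or tail of $e$. So for at least one of the fixed sets we have $\rho'\ge\max(1,X-1)$, where $X$ is its number of unmarked members. For either set, $X$ is binomial with parameters $a$ and $1/2$, and

$$\mathbb E\,\frac1{\max(1,X-1)^2}\le\mathbb E\,\frac{12}{(X+1)(X+2)}\le\frac{48}{(a+1)(a+2)}\le\frac{192}{\rho^2}.$$

Thus $\mathbb E(\rho')^{-2}\le384\rho^{-2}$, and the expected new weight is at most $384w$. The new weight exceeds $32\cdot384w=12288w$ with probability at most $1/32$. As $1/32<1/31$, some marking meets both the size bound and the weight bound. □

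**THEOREM 1.** *Let $p\le q$ be points of a monotone polyhedron with $d\ge2$ variables and $n$ rows. Then $p$ is joined to $q$ by at most $(n+d)\,d^{O(1)}$ tree moves, all of whose points dominate $p$.*

*Proof.* Begin with $y(t)=p+t(q-p)$ on $[0,1]$, with singleton clusters. This stage has weight at most $n+d$. To each stage of size at least 2, apply Lemma 1 and then Lemma 2, and call the resulting stages its children.

There are $O(\log d)$ generations. From one generation to the next, the total weight grows by a factor of at most $10\cdot2\cdot12288$. A stage of weight $w$ has at most $20w$ children. So there are at most $(n+d)d^{O(1)}$ stages in all.

A stage of size at most 1 is itself a tree move, possibly of length zero. To cross any other stage, take its children in order of time. For each child, move up to it at the left end of its interval, cross it recursively, and move back down at the right end. This uses at most $2d+1$ tree moves per stage. Every point visited dominates a point of the original segment. □

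## 4. The distance to the maximal solution

In this section $Q$ is monotone and bounded above, and $k=d^{2/3}$. For $x\in Q$ and $U\subseteq V$, let $T(x,U)$ be the maximal solution of

$$\{y\in Q\mid y_U\le x_U\}.$$

It dominates $x$ and agrees with $x$ on $U$. It is nondecreasing in $x$, and by Proposition 2,

$$T(x,U\cup U')=T(x,U)\wedge T(x,U').$$

Call $S\subseteq V$ a *net* for $x$ if, for every $i\in V$, there are at most $k$ coordinates $j$ with

$$T(x,\{i\})_j<T(x,S)_j.\tag{1}$$

Nets play the part of the landmarks in [ThZw01], and are likewise found by sampling.

**LEMMA 3.** *Every $x\in Q$ has a net with at most $2k$ members.*

*Proof.* Put each variable in $S$ independently with probability $d^{-1/3}$. For a fixed $j$, sort the variables $i$ by $T(x,\{i\})_j$. Those satisfying (1) come before the first member of $S$, so their expected number is at most $d^{1/3}$. Hence the expected number of $i$ that satisfy (1) for more than $k$ values of $j$ is at most $d^{4/3}/k=k$.

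Add all such $i$ to $S$. This can only lower $T(x,S)$, and (1) never holds for $i\in S$. The result is a net of expected size at most $2k$. □

**LEMMA 4.** *Let $S$ be a net for $x$. Suppose that $y\ge x$, that $y_S=x_S$, and that $y$ lies in a face of $Q$ of dimension at most $r$. Then $y$ is joined to $T(x,S)$ by an $(r+1+|S|+k)$-chain of length $d$ whose points dominate $x$.*

*Proof.* Consider the components of the rows tight at $y$. At most $r$ of them are free. List the variables as $v_1,\dots,v_d$, one component after another, ordering each component by repeatedly removing a leaf from a spanning tree. Put

$$U_i=S\cup\{v_{i+1},\dots,v_d\},\qquad y^i=T(y,U_i).$$

Then $y=y^0\le y^1\le\dots\le y^d=T(x,S)$.

Let $R$ be the set of coordinates in which $y^{i-1}$ and $y^i$ differ. Since $y^{i-1}=y^i\wedge T(y,\{v_i\})$, each $j\in R$ satisfies

$$T(x,\{v_i\})_j\le T(y,\{v_i\})_j=y^{i-1}_j<y^i_j\le T(x,S)_j.$$

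Therefore $|R|\le k$.

Let $F$ be the smallest face containing $y^{i-1}$ and $y^i$. Their midpoint $z$ lies in its relative interior. Suppose that $g$ is parallel to $F$ and vanishes on $U_i\cup R$. For small $\epsilon>0$, the points $z\pm\epsilon g$ lie in $Q$ and agree with $y$ on $U_i$, so they are dominated by $y^i$. Since $z$ agrees with $y^i$ outside $R$, this gives $g=0$.

A vector parallel to $F$ is thus determined by its values on $S$, on $R$ and on $\{v_{i+1},\dots,v_d\}$. The last set consists of whole components and at most one connected part of a component. The rows within it that are tight at $y$ are tight on $F$, so it contributes at most $r+1$ degrees of freedom. Hence $\dim F\le r+1+|S|+k$. □

**LEMMA 5.** *Let $[x,x']$ be a tree move with $x\le x'$ and $x\ne x'$, and let $S\subseteq V$. There is an $(|S|+1)$-chain of length at most $(d+1)(n+1)$ from a point $y\ge x$ with $y_S=x_S$ to a point $y'\ge x'$ with $y'_S=x'_S$. All its points dominate $x$.*

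*Proof.* Let $M$ be the set of moving coordinates, and put $U=M\cup S$ and $R=V\setminus U$. As $\theta$ runs from 0 to 1, we keep $y_U$ equal to the restriction of $x(\theta)=x+\theta(x'-x)$, and we let $y_R$ only increase. We start at $y=T(x,U)$.

Call a row *inner* if all its variables are in $R$. Call it a *ceiling* if it has a positive coefficient in $R$ and a negative coefficient in $U$. Every other row holds automatically, because it holds at $x(\theta)$ and $y_R\ge x_R=x(\theta)_R$.

We maintain the property that each free component in $R$ of the tight inner rows has a tight ceiling. This is true at the start, since a free component without one could be raised.

During a *phase*, the inner rows tight at its beginning are kept tight. Rigid components stay where they are, and each free component is kept at the highest position allowed by its ceilings. This position is a nondecreasing function of $\theta$, namely a minimum of affine functions, one for each of its ceilings. So the phase has at most $n+1$ linear pieces. On each piece the tight rows determine all coordinates from $y_S$ and one coordinate of $M$. The piece therefore lies in a face of dimension at most $|S|+1$.

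The phase ends when $\theta=1$ or when another inner row becomes tight. Such a row is linearly independent of those being kept tight, since its slack has changed. Each new free component is a union of old free components, and so has a tight ceiling. Thus the property is maintained, and there are at most $d+1$ phases. □

**THEOREM 2.** *Let $Q$ be a monotone polyhedron that is bounded above, with $d$ variables and $n$ rows. Every vertex $p$ is joined to the maximal solution by a path of $O(nd^{C_1})$ edges, all of whose points dominate $p$. Here $C_1$ is an absolute constant.*

*Proof.* Let $\lambda(d,n)$ be the least bound of this kind that is valid for at most $d$ variables and at most $n$ rows. It is finite, since a simplex path for the objective $\sum_jy_j$ repeats no vertex and moves upward along every edge. Put $\Lambda(d)=\lambda(d,d^2+d)$. We first show that

$$\lambda(d,n)\le(n+1)\Lambda(d).\tag{2}$$

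Let $y^*$ be the maximal solution. For each ordered pair $(i,j)$ having rows $y_j\le f(y_i)$, select one with the least value $f(p_i)$, breaking ties by least slope. Let $Q_p\supseteq Q$ be defined by the selected rows, by $d$ independent rows tight at $p$, and by $y\le y^*$. It has at most $d^2+d$ rows, the vertex $p$, and the maximal solution $y^*$. So it has a path from $p$ to $y^*$, dominating $p$, with at most $\Lambda(d)$ edges.

Every face of $Q_p$ that meets $Q$ meets it in a face of $Q$. Hence the path runs along edges of $Q$ until it either reaches $y^*$ or leaves $Q$ at a vertex $p'\ge p$. In the second case, some row is tight at $p'$ and violated just beyond it. This row has two variables, since $p\le y\le y^*$ on the path. Its function is no lower than the selected one for its pair at $p_i$, but is lower at some larger argument. It therefore has a smaller slope.

Start again from $p'$. The selected slope has now decreased for this pair, and it has increased for no pair. There are thus at most $n$ restarts, which proves (2).

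Now let $d\ge2$ and $n\le d^2+d$. By Theorem 1, there are $N\le d^{O(1)}$ tree moves of positive length through points $p=x^0,x^1,\dots,x^N=y^*$, all dominating $p$. Choose a net $S_i$ for $x^i$ by Lemma 3.

Apply Lemma 5, with $S=S_{i-1}\cup S_i$, to the move between $x^{i-1}$ and $x^i$, taken in its upward direction. This gives a $(4k+1)$-chain. By Lemma 4, its ends are joined by $(7k+2)$-chains to $T(x^{i-1},S_{i-1})$ and $T(x^i,S_i)$. Lemma 4 also joins $p$ to $T(p,S_0)$, while $T(y^*,S_N)=y^*$. Altogether we have a $(7k+2)$-chain of length $d^{O(1)}$ from $p$ to $y^*$, whose points dominate $p$.

Replace each point of this chain by the maximal solution of the smallest face containing it. The new points are vertices dominating $p$, and the two ends are unchanged. Consecutive vertices lie in a common face $F$ of dimension at most $7k+2$. By Proposition 1 and (2), each of the two is joined to the maximal solution of $F$ by at most $(n+1)\Lambda(\lfloor7k+2\rfloor)$ edges, along a path dominating $p$.

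For $d$ above an absolute constant, $7d^{2/3}+2\le d^{3/4}$. So there is an absolute constant $a$ with

$$\Lambda(d)\le d^{a}\,\Lambda(\lfloor d^{3/4}\rfloor)$$

for all such $d$. By induction, $\Lambda(d)=O(d^{4a})$. The theorem follows from (2). □

Replacing $y$ by $-y$ gives the corresponding statement for a monotone polyhedron that is bounded below. In that case the path leads to the minimal solution and is dominated by its starting vertex.

**COROLLARY.** *A monotone polyhedron that is bounded above or bounded below has diameter $O(nd^{C_1})$.*

## 5. The diameter of a general TVPI polyhedron

Now let $P$ be any TVPI polyhedron. It need not be monotone, even after reversing the signs of some variables, and it need not be bounded in any coordinate direction. Our aim is to move one variable $y_s$ to a prescribed value. The variables that are forced to move with it form a monotone system, to which Theorem 2 applies. We then show that the remaining variables interrupt this motion at most $d^2$ times.

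Let $y,z\in P$ with $y_s=t<\tau=z_s$. We define the variables *forced* at $y$ by propagation along tight rows, as in [EIS76] and [AsSh80]. The variable $s$ is forced, with sign $+1$. Suppose that $i$ is forced with sign $\sigma$, and that a row $ay_i+a'y_j\le c$ with $a\sigma>0$ and $a'\ne0$ is tight at $y$. Then $j$ is forced, with the sign opposite to that of $a'$.

By induction, a forced variable $j$ has $z_j\ne y_j$, and its sign is that of $z_j-y_j$. So no variable receives two signs. Let $W=W(y)$ be the set of forced variables, and reverse variables as necessary so that all the signs are $+1$. Let $Q\subseteq\mathbb R^W$ be defined by those rows within $W$ that have one positive and one negative coefficient.

**LEMMA 6.** *For $t\le\theta\le\tau$, the set $\{x\in Q\mid x_s\ge\theta\}$ has a minimal solution $\ell(\theta)$, and the following hold.*

(i) *We have $\ell(t)=y_W$, $\ell_s(\theta)=\theta$ and $\ell(\theta)\le z_W$. Each coordinate of $\ell$ is continuous, piecewise linear and strictly increasing.*

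(ii) *Every variable of $W$ can be reached from $s$ by rows of $Q$ tight at $\ell(\theta)$, each traversed from its positive to its negative variable.*

(iii) *Every $x\in Q$ with $y_W\le x\le z_W$ satisfies all rows of $P$ within $W$.*

*Proof.* The rows used to define $W$ belong to $Q$. They show that a point $x\in Q$ with $x_s\ge t$ has $x\ge y_W$, strictly in every coordinate if $x_s>t$. The restriction of the segment $[y,z]$ lies in $Q$. So $\ell(\theta)$ exists, and the first sentence of (i) holds.

Each $\ell_j$ is the optimal value of a parametric linear program, and so is continuous, convex and piecewise linear. As $\ell_j(\theta)>\ell_j(t)$ for all $\theta>t$, convexity makes it strictly increasing.

For (ii), first let $\theta<\tau$, and let $W'$ be the set of variables that can be reached. Consider the vector equal to $\ell(\theta+\epsilon)$ on $W'$ and to $\ell(\theta)$ elsewhere. It satisfies the rows of $Q$ within either part, and the rows having only their negative variable in $W'$. The rows having only their positive variable in $W'$ are slack at $\ell(\theta)$, so they also hold for small $\epsilon>0$. This vector therefore dominates $\ell(\theta+\epsilon)$, and (i) gives $W'=W$. For $\theta=\tau$, use the rows that are tight along the last linear piece of $\ell$.

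For (iii), a row with no negative coefficient holds because $x\le z_W$, and a row with no positive coefficient holds because $x\ge y_W$. □

Write $P[t]$ for the slice $\{y\in P\mid y_s=t\}$.

**LEMMA 7.** *Let $y$ be a vertex of $P[t]$, and suppose that $P[\tau]$ is nonempty. Then $y$ is joined to a vertex of $P[\tau]$ by a 2-chain in $P$ of length $O((n+1)d^4\Lambda(d))$.*

*Proof.* Reversing $y_s$ if necessary, we may assume that $t<\tau$. Fix $z\in P[\tau]$, and let $W$, $Q$ and $\ell$ be as above. Call a row *inner* if all its variables lie outside $W$. We describe one *phase*, which takes $y$ to a vertex of another slice. It either reaches $P[\tau]$, or enlarges $W$, or keeps $W$ and increases the linear rank of the tight inner rows.

*Coordinates for the phase.* Keep tight all inner rows that are tight at $y$. Their rigid components in $V\setminus W$ stay fixed. A free component $K$ has position $y_K+\xi_Kg_K$, where $\xi_K$ is a new variable. Write $x$ for the variables in $W$. Every row involves at most two of the variables $(x,\xi)$.

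Since $y$ is a vertex of its slice, each free component $K$ is joined to $W$ by a row tight at $y$. This row has a negative coefficient in $W$, for otherwise its variable in $K$ would be forced. Choose the sign of $g_K$ so that the row has a positive coefficient on $\xi_K$.

Call any row with a positive coefficient on $\xi_K$ and a negative coefficient in $W$ a *ceiling* of $K$. Let $h_K(x)$ be the largest value of $\xi_K$ allowed by its ceilings. This function is continuous and nondecreasing, and $h_K(y_W)=0$. Call a row an *obstacle* if it is neither a ceiling nor a row within $W$. For $t\le\theta\le\tau$, define the box

$$B(\theta)=\{(x,\xi)\mid y_W\le x\le\ell(\theta),\ \ 0\le\xi\le h(\ell(\theta))\}.$$

These boxes grow continuously from the single point $y$. Let $t'$ be the largest value in $[t,\tau]$ for which every obstacle holds throughout $B(t')$. By Lemma 6(iii), a point of $B(t')$ belongs to $P$ whenever $x\in Q$ and $\xi\le h(x)$.

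*Reaching $t'$.* Each row of $Q$ and each ceiling bounds its positive variable by an increasing affine function of some $x_i$. Group these rows according to their positive and negative variables, and form the lower envelope of each group. The envelopes have at most $n$ breakpoints in all. Cut $[t,t']$ whenever the corresponding coordinate $\ell_i$ passes a breakpoint. By Lemma 6(i), this gives at most $n+1$ intervals $[t_1,t_2]$.

For $\ell(t_1)\le x\le\ell(t_2)$, each envelope coincides with a single row of its group. Let $Q'$ be defined by these single rows of $Q$ and by $t_1\le x_s\le t_2$. It has at most $d^2+d$ rows. If a row of $Q$ is tight at $\ell(t_1)$ or $\ell(t_2)$, then so is the retained row of its group. Lemma 6(ii) thus shows that $\ell(t_1)$ is the minimal solution of $Q'$, and that $\ell(t_2)$ is a vertex of $Q'$. By the definition of $\Lambda$, they are joined by a path of at most $\Lambda(d)$ edges of $Q'$ on which $\ell(t_1)\le x\le\ell(t_2)$. This path lies in $Q$.

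Lift the path into $P$ by $x\mapsto(x,h(x))$. Here each $h_K$ is a minimum of at most $d$ affine functions, so each edge lifts to at most $d^2$ segments. On such a segment, tight ceilings determine $\xi$ from $x$. The tight rows of $Q$ leave $x$ at most two degrees of freedom, because the rows added in forming $Q'$ involve only $x_s$. We obtain a 2-chain of length at most $(n+1)d^2\Lambda(d)$ from $y$ to

$$y'=\big(\ell(t'),\,h(\ell(t'))\big).$$

By Lemma 6(ii), $y'$ is a vertex of $P[t']$. If $t'=\tau$, we are done.

*Meeting an obstacle.* If $t'<\tau$, some obstacle $e$ fails somewhere on $B(\theta)$ for every $\theta>t'$. Its left side then has maximum exactly $c_e$ on $B(t')$. It has a positive coefficient in the variables $(x,\xi)$, since otherwise its maximum on every box would be attained at $y$. It has no negative coefficient in $W$, since it would then be a ceiling or a row within $W$.

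If $e$ has a negative coefficient on some $\xi_K$, lower this one variable to 0 and call the resulting point $y''$. This move stays in $B(t')$ and below the ceilings, and lies in a face of $P$ of dimension at most 2. If $e$ has no negative coefficient, put $y''=y'$.

In both cases $e$ is tight at $y''$. Also, $y''$ is a vertex of $P[t']$, because $e$ takes the place of the ceiling of any lowered component. By Lemma 6(ii), every variable of $W$ is forced at $y''$, with sign $+1$. There are two cases.

*Case 1.* The row $e$ has a positive coefficient in $W$. As a row of $P$, it also has a variable outside $W$. That variable is forced at $y''$, so $W(y'')$ properly contains $W$.

*Case 2.* The row $e$ is inner. It is not constant in $\xi$, so it is linearly independent of the inner rows that were kept tight. Hence either $W(y'')$ properly contains $W$, or $W(y'')=W$ and the rank of the tight inner rows has increased.

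Begin the next phase at $y''$. The pair formed by $|W|$ and the rank of the tight inner rows increases lexicographically, and takes at most $d^2$ values. So there are at most $d^2$ phases. □

**THEOREM 3.** *There is an absolute constant $C$ such that every pointed polyhedron defined by $n$ inequalities in $d$ variables, with at most two variables per inequality, has diameter $O(n^2d^C)$.*

*Proof.* Let $u\ne v$ be vertices of $P$, and choose a row $e$ that is tight at $v$ but not at $u$. Suppose that its variables are $i$ and $j$.

The vertex $u$ is a vertex of its own slice. By Lemma 7, a 2-chain joins it to a vertex of

$$P'=\{y\in P\mid y_i=v_i\}.$$

After substituting for $y_i$, this is again a TVPI polyhedron with at most $n$ rows. Apply Lemma 7 to $P'$ to reach a vertex $y$ of its slice $y_j=v_j$, which is nonempty because it contains $v$. A 2-chain in $P'$ is a 3-chain in $P$. If $e$ has only one variable, this second step is omitted.

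The row $e$ is tight at $y$, and the smallest face of $P$ containing $y$ has dimension at most 2. Extend the chain to a vertex $u'$ of that face. By Proposition 3, the distance from $u$ to $u'$ is $O(n^2d^4\Lambda(d))$.

Both $u'$ and $v$ lie in the proper face of $P$ on which $e$ is tight. By Proposition 1, the argument can be repeated within that face. After at most $d$ repetitions we arrive at $v$. The total length is $O(n^2d^5\Lambda(d))$, and $\Lambda(d)$ is polynomially bounded by Theorem 2. □

**COROLLARY.** *For every network and all gains and costs, any two vertices of the feasible region of* DGTP *are at distance $O(n^2d^C)$. The same holds for the dual of any standard form linear program with $d$ equations, $n$ variables and at most two nonzeros per column.*

## 6. Remarks

We have made no attempt to keep $C$ small, and the value given by the proof exceeds one thousand. A polygon with $n$ sides shows that the diameter can be linear in $n$. The Corollary of Theorem 2 attains this order in $n$, and we do not know whether the factor $n^2$ in Theorem 3 can be replaced by $n$.

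It may seem simpler, in § 5, to follow the curve $\ell$ itself. That curve solves a parametric shortest path problem with gains. Even the ordinary parametric shortest path problem can have $d^{\Omega(\log d)}$ breakpoints ([Car83]), so this is not a promising route to a polynomial bound. The purpose of §§ 3 and 4 is to replace the curve by a short path that stays in the box spanned by its ends.

This replacement moves some variables up and then back down. Theorem 3 therefore does not bound the shortest *monotonic* distance, the other measure proposed in [AdCo90], and it does not supply a pivot rule. Whether every linear program over a TVPI polyhedron admits a polynomially long improving sequence of pivots from every vertex is left open.
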